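\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\hM}{\widehat M}
\newcommand{\seeproof}[1]{\noindent\textbf{Proof:} See Appendix #1.\hfill$\blacksquare$\medskip}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Topological Learning under Structured Contamination:\\ Vanishing Bias and a Phase Transition in the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Under Huber contamination, every estimator of a persistence diagram has a worst-case bias that does not vanish with the sample size. This article shows that the bias arises only from outliers that are aligned with the signal. The signal is a connected $C^k$ submanifold of dimension $d$ and codimension $\kappa$. For every contaminating distribution, every contamination level below $1/2$, and almost every translation of the contamination, all its persistence diagrams can be estimated consistently. We then allow the outliers to be an arbitrary point process of bounded intensity, with any dependence on each other and on the signal, and determine the minimax rate up to constants. Without measurement noise, it is the uncontaminated rate $(\log n/n)^{k/d}$ if $d\le k\kappa$, and the slower rate $n^{-k(k\kappa-1)/(d(d-1))}$ if $d>k\kappa$. The rate under small bounded noise is also determined. One polynomial-time estimator, based on flows through local polynomial patches, attains all these rates. With high probability it contains the true manifold, wherever the outliers are placed.

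\section{Introduction}
Topological data analysis describes the support of a distribution through the homology of its offsets, summarized in a persistence diagram. The diagram is stable when the observations are moved slightly, but a single distant observation can change it substantially. A basic statistical question is therefore whether the diagram of the signal can be learned when a fixed fraction of the sample consists of outliers about which very little is known.

\subsection{Robust Filtrations and the Problem of Bias}
The usual remedy replaces the distance function by a robust surrogate, such as the distance-to-measure (DTM) \cite{CCM}. Mahato and Dhar \cite{MD} introduce a Huberized DTM and study it in Huber's model \cite{H}, $\mathbb P_\alpha=(1-\alpha)\mathbb P_s+\alpha\mathbb P_c$ with $\alpha<1/2$. Their stated goal is the topology of the support of $\mathbb P_s$. Their bias bound for diagrams contains the Hausdorff distance between the supports of $\mathbb P_\alpha$ and $\mathbb P_s$, which is the same for all $\alpha>0$. Some bias is unavoidable for any method, because $\mathbb P_c$ can imitate a small bump attached to the signal.

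Their simulation nevertheless recovers the intended loops with $38.5\%$ outliers. Those outliers are independent and uniform, and the authors leave dependent data and clustered or spatially concentrated contamination as open directions. Such contamination defeats methods based on local density, since a sphere made of outliers looks locally like signal. We ask which contaminations actually prevent consistent topological inference, and what the others cost.

\subsection{Related Work}
Without outliers, a $d$-dimensional $C^k$ manifold can be estimated in Hausdorff distance at the rate $(\log n/n)^{k/d}$ \cite{AL19}. For $k=2$ this is the minimax rate, and it remains so under independent uniform clutter \cite{GPVW,KZ,AL18}. Homology inference under uniform clutter is studied in \cite{BRSSW,KR}. For adversarial outliers, the available guarantees have an error floor that depends on the fraction of outliers. See \cite{VSFK} for diagrams, and \cite{AK} for $C^2$ manifolds, where a statistical query oracle of tolerance $\alpha$ permits precision $\alpha^{2/(d+1)}$ and forbids precision $o(\alpha^{2/d})$.

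Mixtures in which every component is a regularly sampled manifold are treated in \cite{AB,CLN}. Following a manifold along a chain of compatible local pieces is an established idea. It appears in the good continuation graphs of \cite{ADH}, the propagation algorithm of \cite{AK}, and the simplex paths of \cite{CLN}, which are the closest precursors of our chains. Cuts and flows are used in \cite{RS} for a different purpose, namely to certify that a given bar survives deletions. Weakening an adversary by a random perturbation is the idea of smoothed analysis \cite{ST}. We know of no earlier consistency theorem or minimax rate for this problem that allows a constant fraction of outliers with unrestricted geometry and dependence.

\subsection{Objectives and Contributions}
Let $n$ be the number of signal points and $\sigma\ge0$ a bound on their measurement error. Put
\begin{equation}\label{rate}
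r_n=\begin{cases}\sigma+(\log n/n)^{k/d},& d\le k\kappa,\\[1ex]
\big(\sigma+n^{-k/d}\big)^{(k\kappa-1)/(d-1)},& d>k\kappa.\end{cases}
\end{equation}
The contributions are the following.
\begin{enumerate}
\item We construct a polynomial-time estimator with an error bound that holds simultaneously for all configurations of a minority of outliers. The bound involves only the numbers of outliers in two thin tubes around the manifold (Theorem \ref{oracle}).
\item For outliers of bounded intensity and any fixed $\alpha\in(0,1/2)$, the minimax rate is exactly $r_n$, in both the bottleneck and the Hausdorff distance (Theorems \ref{upper} and \ref{lower}). Structured outliers thus leave the rate unchanged for all curves and surfaces, and whenever $k\ge d/\kappa$. Otherwise they slow it polynomially. For a noiseless $C^2$ hypersurface of $\R^4$, the rate is $n^{-1/3}$, against $(\log n/n)^{2/3}$ under uniform clutter.
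\item In Huber's model, the asymptotic bias is zero for almost every translate of an arbitrary $\mathbb P_c$, up to the optimal level $\alpha=1/2$ (Theorem \ref{huber}).
\end{enumerate}

\subsection{Challenges}
Outliers can form sheets that cross the manifold or branch off it tangentially, so connectivity of local patches does not isolate the signal. We measure the strength of a connection. At resolution $h$, a true region of radius $w$ is attached to the rest of the manifold through about $nhw^{d-1}$ observations. A false region is attached only through outliers within distance about $h^k$ of the manifold, and their expected number is $O(nh^{k\kappa})$. Equating the two counts gives $w$, and the error is $w^k$.

Two further difficulties arise when $d>k\kappa$. The sharp upper bound needs $h\asymp n^{-1/d}$, a scale at which the sample has holes, and we control these by percolation. The lower bound needs a false sheet whose seam with the manifold is invisible and has an unpredictable position. We obtain it by resampling a multiscale random manifold in a random window.

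\subsection{Organization}
Section 2 states the model and Section 3 constructs the estimator. Section 4 gives its error bounds. Section 5 treats Huber's model and the lower bounds, and Section 6 discusses limitations. The lemmas are proved in Appendix A and the theorems in Appendix B.

\subsection{Notation}
The integers $1\le d<\ell$ and $k\ge2$ are fixed, and $\kappa=\ell-d$. The closed Euclidean ball is $B(x,r)$, and $\vol$ is Lebesgue measure on $\R^\ell$. For compact $A\subset\R^\ell$, $A^r$ is the closed $r$-offset. The Hausdorff and bottleneck distances are $d_H$ and $d_B$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\ell,k$ and the parameters $\tau,K,f_{\min},f_{\max},\alpha_0$ below.

\section{Mathematical Framework and Preliminaries}
\subsection{Filtrations and Persistent Homology}
For compact $A$, let $\Dgm_p(A)$ be the degree-$p$ persistence diagram of $(A^t)_{t\ge0}$, with coefficients in a field. The stability theorem \cite{CEH,CSGO} gives
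\begin{equation}\label{stab}
d_B\big(\Dgm_p(A),\Dgm_p(A')\big)\le d_H(A,A').
\end{equation}

\subsection{Assumptions and Contamination Model}
We observe the unlabelled union of \emph{inliers} $X_1,\dots,X_n$ and a finite random multiset $\mathcal O$ of \emph{outliers}. The total number of observations is $N=n+|\mathcal O|$. Fix $\alpha_0<1/2$.
\begin{itemize}
\item[(A1)] \textbf{Geometric regularity:} $M\subset\R^\ell$ is a compact connected $d$-dimensional $C^k$ submanifold without boundary, with reach at least $\tau$. For each $x\in M$ there is a map $g_x:T_xM\cap B(0,\tau/4)\to(T_xM)^\perp$, with derivatives up to order $k$ bounded by $K$, whose graph $\{x+v+g_x(v)\}$ lies in $M$ and contains $M\cap B(x,\tau/4)$.
\item[(A2)] \textbf{Sampling:} $|X_i-Y_i|\le\sigma$, where $Y_1,\dots,Y_n$ are i.i.d.\ on $M$ with a density between $f_{\min}>0$ and $f_{\max}$.
\item[(A3)] \textbf{Minority of outliers:} $|\mathcal O|\le\alpha N$, where $\alpha\le\alpha_0$.
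\item[(A4)] \textbf{Bounded intensity:} $\mathbb E|\mathcal O\cap A|\le Ln\,\vol(A)$ for every Borel set $A\subset\R^\ell$.
\end{itemize}
The errors and the outliers may depend in any way on $M$, on the $Y_i$ and on each other.

\begin{remark}
Assumption (A4) restricts only a first moment. It covers independent clutter with a bounded density, and stationary cluster or fibre processes observed in a window. It also covers any configuration designed after seeing the inliers and then translated as a whole by one independent random vector with density at most $L$. A realization may contain heavy atoms, or manifolds that cross $M$ and are sampled more densely than $M$.
\end{remark}

\section{The Flow-Certified Estimator}
\subsection{Stencils and Slabs}
Let $U=\{u\in\mathbb Z_{\ge0}^d:u_1+\dots+u_d\le k-1\}$ and $R=20k\sqrt d$. Interpolation at $U$ by polynomials of degree less than $k$ has a unique solution. By continuity we can fix $0<\delta\le1/(100\sqrt d)$ such that the same is true at any nodes $v_u$ with $|v_u-u|\le2\delta$, and every such polynomial $q$ satisfies
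\begin{equation}\label{leb}
\sup_{|v|\le R}|q(v)|\le C\max_{u\in U}|q(v_u)|.
\end{equation}
Fix a finite set $\mathcal E$ of linear isometries $\R^d\to\R^\ell$ that approximates every such isometry within $\delta/(8k)$ in operator norm.

\begin{definition}
An \emph{$r$-stencil} $S$ consists of $E\in\mathcal E$ and observations $(p_u)_{u\in U}$ with $|p_u-p_0-rEu|\le\delta r$. Its \emph{base} is $p_0$. Write $z^\parallel=E^\top(z-p_0)$ and $z^\perp=(I-EE^\top)(z-p_0)$. Let $q_S$ be the polynomial of degree less than $k$ with $q_S(p_u^\parallel)=p_u^\perp$ for all $u$. The \emph{slab} of $S$ is
\[
\Sigma_S=\big\{z:\ |z^\parallel|\le Rr,\ |z^\perp-q_S(z^\parallel)|\le A_1r^k\big\}.
\]
\end{definition}

\begin{lemma}\label{slab}
There are constants $A_1,A_2\ge1$ such that the following hold for all sufficiently small $r$ and every $r$-stencil $S$.
\begin{itemize}
\item[(a)] If all $p_u$ lie in $M^{r^k}$, then $M^{r^k}\cap B(p_0,Rr)\subset\Sigma_S\subset M^{A_2r^k}$.
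\item[(b)] If $\Sigma_S\cap B(p_u,\delta r)$ meets $M^{r^k}$ for every $u$, then $\Sigma_S\subset M^{A_2r^k}$.
\end{itemize}
\end{lemma}
\seeproof{A.2}

\subsection{Chains and Linked Sets}
The constants $\Gamma$, $C_0$ and $w_0$ in this subsection are fixed in Lemma \ref{complete}. A pair $(h,w)$ of negative powers of $2$ is \emph{admissible} if $\sigma\le h^k$, $C_0h\le w\le w_0$, and one of the following holds:
\begin{equation}\label{adm}
\text{(D)}\ \ Nh^d\ge C_0\log N;\qquad\quad
\text{(S)}\ \ Nh^d\ge C_0\ \text{ and }\ (w/h)^{d-1}\ge C_0\log N.
\end{equation}
Put $\rho_h=\max\{h,(\log N/N)^{1/d}\}$. An \emph{$h$-chain} consists of an observation $o$, called its \emph{origin}, and $h$-stencils $S_0,\dots,S_m$ with $m\ge0$. The base of $S_0$ must lie in $B(o,R\rho_h)$, and all points of $S_t$ must lie in $\Sigma_{S_{t-1}}$ for $t\ge1$. The chain \emph{ends} at the base of $S_m$.

\begin{definition}
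A set $Z$ of observations is \emph{$(h,w)$-linked} if there is a probability distribution on $h$-chains ending in $Z$ such that, for every observation $x$,
\begin{equation}\label{link}
\Pr(o=x)\le\frac2N,\qquad \Pr(x\in S_0)\le\frac\Gamma N,\qquad
\mathbb E\,\#\{t:x\in S_t\}\le\frac{\Gamma}{Nhw^{d-1}}.
\end{equation}
Here the data are fixed and only the chain is random.
\end{definition}

The first constraint spreads the origin over at least half of the data. The other two prevent the chains from relying on a few observations. Let $G(t)$ be the number of outliers in $M^t$, and set
\[
\Psi(h,w)=\frac{G(A_2h^k)}{Nhw^{d-1}}+\frac{G(2R\rho_h)}{N},\qquad c_*=\frac{1-2\alpha_0}{\Gamma}.
\]

\begin{lemma}\label{sound}
Assume (A1)--(A3). If $(h,w)$ is admissible and $\Psi(h,w)<c_*$, then every $(h,w)$-linked set contains an inlier.
\end{lemma}
\seeproof{A.3}

\begin{lemma}\label{complete}
There are constants $\Gamma,C_0,w_0$ such that, for large $n$, there is an event $\Omega_n$ of probability at least $1-n^{-2}$, determined by $Y_1,\dots,Y_n$, with the following property. On $\Omega_n$, for all errors and outliers allowed by (A2)--(A3) and all admissible $(h,w)$:
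\begin{itemize}
\item[(a)] every $z\in M$ is within distance $w$ of the base of a $w$-stencil of inliers;
\item[(b)] for every inlier $x$, the set of inliers in $B(x,\delta w)$ is $(h,w)$-linked.
\end{itemize}
\end{lemma}
\seeproof{A.5}

\subsection{The Estimator and its Filtration}
Call a $w$-stencil $S$ \emph{$h$-certified} if, for every $u\in U$, the observations in $\Sigma_S\cap B(p_u,\delta w)$ form an $(h,w)$-linked set. Define
\begin{equation}\label{est}
\hM=\bigcap_{(h,w)\text{ admissible}}\ \ \bigcup_{S\text{ an $h$-certified $w$-stencil}}\Sigma_S .
\end{equation}
We estimate $\Dgm_p(M)$ by $\Dgm_p(\hM)$. The construction uses $\sigma$, $\alpha_0$ and the regularity parameters of the signal. It uses neither $L$ nor the actual fraction of outliers.

\begin{remark}
For fixed $d,\ell,k$, the slabs in \eqref{est} can be listed in polynomial time. There are $O(\log^2N)$ admissible pairs and at most $|\mathcal E|N^{|U|}$ stencils at each scale. A random chain defines a unit flow in the directed graph of origins and stencils, and \eqref{link} is linear in this flow. Conversely, a unit flow decomposes into paths and cycles, and discarding the cycles preserves \eqref{link}. Deciding whether a set is linked is therefore a linear program of polynomial size.
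\end{remark}

\section{Large Sample Properties}
\subsection{A Bound for Arbitrary Outliers}
The first theorem does not use (A4).

\begin{theorem}\label{oracle}
Assume (A1)--(A3), with $n$ sufficiently large. With probability at least $1-n^{-2}$, simultaneously for all choices of the errors and the outliers,
\[
M^{\max\{\sigma,N^{-k/d}\}}\subset\hM,
\]
and $\hM\subset M^{A_2w^k}$ for every admissible pair $(h,w)$ with $\Psi(h,w)<c_*$.
\end{theorem}
\seeproof{B.1}

\begin{remark}
By the first inclusion, the same Hausdorff bound holds for the intersection of $\hM$ with a grid of mesh $N^{-k/d}/\sqrt\ell$. This finite set has polynomial size, so its \v Cech persistence diagrams are computable in polynomial time.
\end{remark}

\subsection{Rates for Persistence Diagrams}
\begin{theorem}\label{upper}
Assume (A1)--(A4) and let $\beta\in(0,1)$. There are $C',n_0,\sigma_0>0$, which may also depend on $L$ and $\beta$, such that for $n\ge n_0$ and $\sigma\le\sigma_0$, with probability at least $1-\beta$,
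\[
\sup_{p\ge0}\,d_B\big(\Dgm_p(\hM),\Dgm_p(M)\big)\le d_H(\hM,M)\le C'r_n .
\]
On the same event, for every $p$, the rank of $H_p(\hM^{\tau/4})\to H_p(\hM^{\tau/2})$ is the $p$-th Betti number of $M$. If $\sigma=0$ and $d<k\kappa$, then with probability tending to one the observations in $\hM$ are exactly the inliers.
\end{theorem}
\seeproof{B.2}

\section{Robustness Study: Bias and Optimality}
\subsection{Vanishing Bias in Huber's Model}
Write $\mathbb P_c^t$ for the translate of $\mathbb P_c$ by $t\in\R^\ell$.

\begin{theorem}\label{huber}
Let $\mathbb P_s$ be a distribution on $M$ as in (A1)--(A2), and let $\sigma=0$ and $\alpha<\alpha_0$. Let $\mathbb P_c$ be any Borel probability measure on $\R^\ell$. For Lebesgue almost every $t$, the estimator $\hM_N$ computed from the first $N$ terms of an i.i.d.\ sequence with law $(1-\alpha)\mathbb P_s+\alpha\mathbb P_c^t$ satisfies, almost surely,
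\[
\sup_{p\ge0}\,d_B\big(\Dgm_p(\hM_N),\Dgm_p(M)\big)\le d_H(\hM_N,M)=O\big(r_N(\log N)^{2k}\big)\longrightarrow0 .
\]
If $d<k\kappa$, the factor $(\log N)^{2k}$ can be omitted.
\end{theorem}
\seeproof{B.3}

\begin{remark}
The level $1/2$ is optimal. Take two signal distributions whose supports have different diagrams, translate them by independent vectors uniform on the unit cube, and draw $n$ points from each. Either half can be the signal, and the other half then satisfies (A4) with $L=1$. The same construction with unequal sample sizes shows that connectedness cannot simply be dropped, since a small component could be either signal or contamination.
\end{remark}

\subsection{Minimax Lower Bound}
In this subsection $\tau,f_{\min}$ are sufficiently small and $K,f_{\max}$ sufficiently large in terms of $d,\ell,k$, so that the model contains small perturbations of one fixed manifold. The value $L=\infty$ means that (A4) is dropped.

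\begin{theorem}\label{lower}
There is $c>0$ such that the following holds for all large $n$, all $\sigma\le c$, $\alpha\in(0,\alpha_0]$ and $L\in(0,\infty]$. Put $\varepsilon=\sigma^{1/k}+n^{-1/d}$. Let $w=0$, or let $w>0$ satisfy
\begin{equation}\label{wcond}
w^d\le c\alpha,\qquad w^{d-1}\le cL\varepsilon^{k\kappa-1}.
\end{equation}
Then every estimator $\widehat D$ satisfies
\[
\sup\ \Pr\Big\{d_B\big(\widehat D,\Dgm_d(M)\big)\ge c\big(\sigma+(\log n/n)^{k/d}+w^k\big)\Big\}\ge\frac15,
\]
where the supremum is over all models obeying (A1)--(A4).
\end{theorem}
\seeproof{B.4}

Let $\mathcal R_n$ be the infimum of those $r$ for which some estimator is within bottleneck distance $r$ of $\Dgm_d(M)$ with probability at least $9/10$ under every such model.

\begin{corollary}
The following hold for large $n$ and small $\sigma$. In both cases $\hM$ attains the rate, and the same rate is minimax for estimating $M$ in Hausdorff distance.
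\begin{itemize}
\item[(a)] For fixed $\alpha\in(0,\alpha_0]$ and $0<L<\infty$, $\mathcal R_n\asymp r_n$, with constants that may depend on $\alpha$ and $L$.
\item[(b)] For $L=\infty$ and sufficiently small $\alpha$, $\mathcal R_n\asymp\sigma+(\log n/n)^{k/d}+\alpha^{k/d}$.
\end{itemize}
\end{corollary}
\noindent\textbf{Proof:} For (a), combine Theorem \ref{upper} with Theorem \ref{lower}, taking $w=0$ if $d\le k\kappa$ and $w\asymp\varepsilon^{(k\kappa-1)/(d-1)}$ otherwise. For the lower bound in (b), take $w^d=c\alpha$. For the upper bound, apply Theorem \ref{oracle} with $h^k$ a large multiple of the stated rate and $w\asymp h$, so that $\Psi(h,w)\le\alpha h^{-d}+\alpha<c_*$. The lower bounds transfer to Hausdorff distance by \eqref{stab}.\done

\section{Concluding Remarks}
For a connected smooth signal, the worst-case bias $\alpha^{k/d}$ disappears for almost every position of the contamination. Clustering and dependence among the outliers do not obstruct consistency, and they change the minimax rate exactly when $d>k\kappa$.

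The results have three limitations. First, when $d>k\kappa$ the lower bound uses outliers that depend on the signal sample. We have not proved that $r_n$ is optimal in that range for the smaller class of randomly translated i.i.d.\ contaminations. Second, singular supports, such as the tangent circles simulated in \cite{MD}, are not covered. Third, the running time has a large exponent and the constants have not been optimized, so we make no claim about numerical performance.

\appendix
\section{Proofs of the Lemmas}
\subsection{Geometric Facts}
We use three standard consequences of (A1)--(A2). The first is \cite[Theorem 4.18]{F}. The second follows from the graph representation and the bound $1/f_{\min}$ on the volume of $M$. The third follows from the inverse function theorem.
\begin{itemize}
\item[(G1)] For $x,y\in M$, the distance from $y-x$ to $T_xM$ is at most $|y-x|^2/(2\tau)$.
\item[(G2)] For $x\in M$ and $r\le1$, the $d$-volume of $M\cap B(x,r)$ lies between $cr^d$ and $Cr^d$. Hence $M$ is covered by $Cr^{-d}$ balls of radius $r$, and $\vol(M^r)\le Cr^\kappa$.
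\item[(G3)] There is $r_0>0$ with the following property. Let $T$ be a $d$-dimensional subspace whose unit vectors are all within $1/4$ of $T_xM$. Then $M\cap B(x,r_0)$ is contained in a graph $\{x+v+g(v):v\in T,\ |v|\le r_0\}\subset M$, where $g$ takes values in $T^\perp$ and has derivatives up to order $k$ bounded by $C$.
\end{itemize}

\subsection{Proof of Lemma \ref{slab}}
Suppose that $y_u\in M^{r^k}\cap B(p_u,\delta r)$ for all $u$, and put $e=\max_u|y_u^\perp-q_S(y_u^\parallel)|$. Choose $x_u\in M$ within $r^k$ of $y_u$. The standard basis vectors belong to $U$, and for each of them $|x_u-x_0-rEu|\le3\delta r+2r^k$. By (G1), each column of $E$ is within $3\delta+Cr$ of $T_{x_0}M$. For small $r$, (G3) therefore applies to the range of $E$.

Near $p_0$, then, $M$ is a graph $z^\perp=g(z^\parallel)$ with bounded derivatives, and
\begin{equation}\label{near}
|z^\perp-g(z^\parallel)|\le Cr^k\qquad\text{for }z\in M^{r^k}\cap B(p_0,Rr).
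\end{equation}
Let $q$ be the Taylor polynomial of $g$ at $0$ of degree $k-1$, so that $|g-q|\le Cr^k$ on $B(0,Rr)$. By \eqref{near}, $|(q_S-q)(y_u^\parallel)|\le e+Cr^k$. Since $|y_u^\parallel/r-u|\le2\delta$, inequality \eqref{leb} gives
\begin{equation}\label{fit}
\sup_{|v|\le Rr}|q_S(v)-g(v)|\le C(e+r^k).
\end{equation}
In (a), take $y_u=p_u$, so that $e=0$. Then \eqref{near} and \eqref{fit} give the first inclusion for a suitable $A_1$. In (b), we can take $e\le A_1r^k$, and \eqref{fit} places $\Sigma_S$ within $A_2r^k$ of the graph of $g$ for a suitable $A_2$. The second inclusion in (a) is a special case of (b), because $p_u\in\Sigma_S$.\done

\subsection{Proof of Lemma \ref{sound}}
Suppose that a linked set contains only outliers, and draw a chain satisfying \eqref{link}. Its origin is an inlier with probability at least $1-2|\mathcal O|/N\ge1-2\alpha_0$. On this event there are two possibilities.

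If $S_0$ contains an outlier, that outlier is within $R\rho_h+kh+\sigma\le2R\rho_h$ of $M$. By the second constraint in \eqref{link}, this has probability at most $\Gamma G(2R\rho_h)/N$.

Otherwise there is a first $t\ge1$ such that $S_t$ contains an outlier, because the chain ends at one. The stencil $S_{t-1}$ consists of inliers, so by Lemma \ref{slab}(a) this outlier lies in $M^{A_2h^k}$. By the third constraint, this has probability at most $\Gamma G(A_2h^k)/(Nhw^{d-1})$.

Thus $1-2\alpha_0\le\Gamma\Psi(h,w)$, contrary to the hypothesis.\done

\subsection{A Percolation Lemma}
We use the following theorem of Deuschel and Pisztora \cite{DP}. For $d\ge2$ and $\eta\in(0,1/2)$, there are $p_0<1$, $a_0>0$ and $m_0$ such that, for $m\ge m_0$, Bernoulli$(p_0)$ site percolation on $\{1,\dots,m\}^d$ has a connected set of at least $(1-\eta)m^d$ open sites with probability at least $1-\exp(-a_0m^{d-1})$. Call such a set a \emph{giant}. Given $c_2$, call a configuration \emph{resilient} if it still has a giant after any set of at most $c_2m^{d-1}$ sites is closed.

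\begin{lemma}\label{perc}
For $d\ge1$ and $\eta\in(0,1/2)$ there are $p_1<1$ and $c_2,c_3>0$ such that the following hold. The fully open configuration is resilient for every $m\ge1$. If $d\ge2$, $m\ge m_0$, and the sites are open independently with probabilities at least $p_1$, then the configuration is resilient with probability at least $1-\exp(-c_3m^{d-1})$.
\end{lemma}
\noindent\textbf{Proof:} We use the sprinkling argument of \cite{ACCFR}. Let $d\ge2$, $p_1=(1+p_0)/2$ and $q=1-p_0/p_1$. Closing each open site of a Bernoulli$(p_1)$ configuration with probability $q$ gives a Bernoulli$(p_0)$ configuration. If the former is not resilient, the latter has no giant with conditional probability at least $q^{c_2m^{d-1}}$. So the probability of not being resilient is at most $q^{-c_2m^{d-1}}\exp(-a_0m^{d-1})$, which gives the bound for small $c_2$.

Resilience is an increasing event. The bound therefore extends to larger probabilities, and the fully open configuration is resilient for $m\ge m_0$. Finally, decrease $c_2$ so that no site may be closed when $m<m_0$. If $d=1$, take $c_2=1/2$, so that no site may be closed at all.\done

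\subsection{Proof of Lemma \ref{complete}}
Since $n\le N\le2n$, only $O(\log^2n)$ pairs can be admissible. Each satisfies \eqref{adm} with $n$ in place of $N$ and $C_0/2$ in place of $C_0$, and hence also $nw^d\ge(C_0/2)\log n$. We treat one such pair with failure probability $O(n^{-3})$ and take a union bound. The constant $w_0$ is small, and $C_0$ is chosen last and large.

\medskip\noindent\emph{Step 1: stencils of inliers.}
Let $z\in M$ and $r\in\{h,w\}$. Choose a linear isometry $E_z:\R^d\to T_zM$, and $E\in\mathcal E$ within $\delta/(8k)$ of it. Put
\[
D_u(z,r)=M\cap B\big(z+rE_zu+g_z(rE_zu),\ \delta r/8\big).
\]
These sets lie in $B(z,(k-\frac12)r)$. By (G2), each has probability at least $4c_1r^d$ for a constant $c_1>0$. For each $u$, let $p_u$ be any inlier $X_i$ with $Y_i\in D_u(z,r)$. Then
\[
|p_u-p_0-rEu|\le\delta r/4+2\sigma+Cr^2+\delta r/8\le\delta r,
\]
so these points form an $r$-stencil.

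By (G2), Chernoff's inequality and a covering argument, two statements hold with probability $1-O(n^{-3})$. Every ball of radius $\delta w/8$ centred on $M$ contains some $Y_i$. Every ball of radius $r\ge(\log n/n)^{1/d}$ contains at most $Cnr^d$ of the $Y_i$. The first statement proves (a).

\medskip\noindent\emph{Step 2: sites.}
Fix a small constant $r_1$ and a maximal $r_1$-separated set $a_1,\dots,a_J\in M$. Then $J\le C$. The $j$-th \emph{chart} is the map $v\mapsto a_j+v+g_{a_j}(v)$ on a cube $[-3r_1,3r_1]^d\subset T_{a_j}M$. It is $2$-Lipschitz, its inverse is an orthogonal projection, and its image contains $M\cap B(a_j,3r_1)$.

Divide each cube into congruent closed cubical cells with side between $2kh$ and $4kh$. A \emph{site} is the image of a cell, and its \emph{centre} $z$ is the image of the centre of the cell. A site has diameter at most $8k\sqrt d\,h$ and contains the sets $D_u(z,h)$ in its interior. Each point of $M$ lies in at most $2^dJ$ sites. Two sites, from the same chart or from different charts, are \emph{adjacent} if they intersect.

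A site is \emph{open} if each $D_u(z,h)$ contains at least $c_1nh^d$ of the $Y_i$. At an open site, Step 1 gives a random stencil, obtained by choosing each $p_u$ uniformly. If $S$ and $S'$ arise in this way from adjacent sites, the points of $S'$ are inliers within $16k\sqrt d\,h+2\sigma\le Rh$ of the base of $S$. By Lemma \ref{slab}(a), they lie in $\Sigma_S$.

Let $\eta$ be a small constant, fixed in Steps 3 and 4, and apply Lemma \ref{perc}. Put $m_w=\lceil c_4w/h\rceil$, where $c_4$ is so small that a cubical box of $m_w^d$ sites has diameter at most $\delta w/2$. We claim that, with probability $1-O(n^{-3})$, every cubical box of side at least $m_w$ in every chart is resilient.

In case (D), all sites are open with this probability, by Chernoff's inequality. In case (S), $d\ge2$. Replace $n$ sample points by an independent Poisson$(n/2)$ number of them. With probability $1-e^{-cn}$ this only removes points. The sites of a chart are now open independently, each with probability at least $1-|U|e^{-cnh^d}\ge p_1$. There are at most $Cn^2$ boxes, and each fails to be resilient with probability at most $\exp(-c_3m_w^{d-1})\le n^{-5}$. This proves the claim. The rest of the proof is deterministic.

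\medskip\noindent\emph{Step 3: connectivity after deletions.}
Let $x=X_i$ be an inlier. Choose a \emph{target box} of side $m_w$ whose sites cover $Y_i$. Close any set of at most $c_2m_w^{d-1}$ sites. We show that all but $C\eta h^{-d}$ sites are still joined to the target box by open paths.

Take nested boxes, from the target box to its whole chart, whose sides at most double at each step. Each has a giant. If $(1+2^d)\eta<1$, successive giants share a site. Next suppose $|a_j-a_{j'}|\le2r_1$. Both charts cover $M\cap B(a_j,r_1)$, which has volume at least $c$, and the sites outside their giants cover volume at most $C\eta$. For small $\eta$, the two giants therefore contain adjacent sites. Since $M$ is connected and the balls $B(a_j,r_1)$ cover it, the giants of all charts are joined. At most $C\eta h^{-d}$ sites lie outside them.

\medskip\noindent\emph{Step 4: the flow.}
Give each inlier $X_{i'}$ mass $2/N$, divided equally among the sites within distance $\rho_h$ of $Y_{i'}$. There are at least $c(\rho_h/h)^d$ such sites. By Step 1, at most $Cn\rho_h^d$ inliers contribute to a given site. So each site receives a \emph{supply} of at most $Ch^d$, and the total supply is $2n/N\ge2(1-\alpha_0)$.

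Form a network in which a source feeds each site through an arc whose capacity is its supply. Open sites have vertex capacity $1/(c_2m_w^{d-1})$, and closed sites have capacity zero. Arcs between adjacent sites, and arcs from the target box to the sink, have infinite capacity. A cut of capacity less than $1$ contains fewer than $c_2m_w^{d-1}$ open sites. By Step 3 it must then contain source arcs of total capacity at least $2(1-\alpha_0)-C\eta$. This is at least $1$ for small $\eta$, a contradiction.

By the max-flow min-cut theorem, there is a unit flow. Decomposing it gives a random simple path of open sites ending in the target box. The path starts at a given site with probability at most its supply, and visits a given site with probability at most $C(h/w)^{d-1}$.

Choose the origin among the inliers in proportion to their contributions to the first site, and draw a random stencil at each site of the path. By Step 2 and the bound $\rho_h+8k\sqrt d\,h+2\sigma\le R\rho_h$, this is an $h$-chain. It ends at an inlier within $\delta w/2+2\sigma\le\delta w$ of $x$. Each observation is the origin with probability at most $2/N$. An inlier can be selected at no more than $2^dJ$ sites, at each with probability at most $C/(nh^d)$. Hence, for every observation $y$,
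\[
\Pr(y\in S_0)\le\frac{Ch^d}{nh^d},\qquad
\mathbb E\,\#\{t:y\in S_t\}\le\frac{C(h/w)^{d-1}}{nh^d}=\frac{C}{nhw^{d-1}}.
\]
This is \eqref{link} for a suitable $\Gamma$.\done

\section{Proofs of the Theorems}
\subsection{Proof of Theorem \ref{oracle}}
Work on $\Omega_n$ and fix an admissible pair. For $z\in M$, take the $w$-stencil $S$ given by Lemma \ref{complete}(a). By Lemma \ref{slab}(a), $\Sigma_S$ contains $B(z,w^k)$ and all inliers in every ball $B(p_u,\delta w)$. By Lemma \ref{complete}(b), $S$ is $h$-certified. Thus each union in \eqref{est} contains $M^{w^k}$. Since $w^k\ge\max\{\sigma,N^{-k/d}\}$, the first inclusion follows.

Now suppose that $\Psi(h,w)<c_*$, and let $S$ be any $h$-certified $w$-stencil. By Lemma \ref{sound}, every set $\Sigma_S\cap B(p_u,\delta w)$ contains an inlier. Lemma \ref{slab}(b) gives $\Sigma_S\subset M^{A_2w^k}$.\done

\subsection{Proof of Theorem \ref{upper}}
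By (A4) and (G2), $\mathbb E\,G(t)\le CLnt^\kappa$ for $t\le1$. For small nonrandom $h$ and $w$, therefore,
\begin{equation}\label{mean}
\mathbb E\,\Psi(h,w)\le CL\Big(\frac{h^{k\kappa-1}}{w^{d-1}}+h^\kappa+(\log n/n)^{\kappa/d}\Big).
\end{equation}
Let $\Lambda$ be a large constant.

If $d\le k\kappa$, choose $h$ with $\sigma\le h^k\asymp\sigma+(\log n/n)^{k/d}$ such that (D) holds for all $N\in[n,2n]$, and choose $w\asymp\Lambda h$. The first term in \eqref{mean} is of order $\Lambda^{1-d}h^{k\kappa-d}$. If $d<k\kappa$, it tends to zero with $h$. If $d=k\kappa$, then $d\ge2$ and it is small for large $\Lambda$.

If $d>k\kappa$, choose $h$ with $\sigma\le h^k\asymp\sigma+n^{-k/d}$ and $nh^d\ge C_0$, and choose $w\asymp\Lambda h^{(k\kappa-1)/(d-1)}$. The first term is of order $\Lambda^{1-d}$. If (D) fails, then $h\le C(\log n/n)^{1/d}$. In that case $(w/h)^{d-1}\ge h^{k\kappa-d}\ge C_0\log N$, so (S) holds.

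In both cases we may fix $\Lambda$, and then $n_0$ and $\sigma_0$, so that the pair is admissible and $\mathbb E\,\Psi\le\beta c_*/2$. Moreover $w^k\asymp\Lambda^kr_n$. Markov's inequality, Theorem \ref{oracle} and \eqref{stab} give the error bound.

We may assume $C'r_n\le\tau/4$. Then
\[
M\subset\hM^{\tau/4}\subset M^{\tau/2}\subset\hM^{\tau/2}\subset M^{3\tau/4},
\]
and both offsets of $M$ deformation retract onto $M$. This gives the assertion on ranks.

Finally, let $\sigma=0$ and $d<k\kappa$. Then $\mathbb E\,\Psi\to0$ with $\Lambda$ fixed, so $M\subset\hM\subset M^{Cr_n}$ with probability tending to one. The expected number of outliers in this tube is at most $CLn(\log n/n)^{k\kappa/d}$, which tends to zero.\done

\subsection{Proof of Theorem \ref{huber}}
Let $t$ be uniform on a unit cube. Generate the outliers by adding $t$ to independent draws from $\mathbb P_c$, so that each outlier has a marginal density at most $1$. By the strong law, the fraction of outliers is eventually below $\alpha_0$. By the Borel--Cantelli lemma, $\Omega_n$ holds for all large $n$.

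For $2^j\le N<2^{j+1}$, use a single pair $(h,w)$, chosen as in B.2 with $2^j$ in place of $n$. Take $\Lambda$ constant if $d<k\kappa$, and $\Lambda=j^2$ otherwise. The pair is admissible throughout the block when $j$ is large. The maximum of $\Psi(h,w)$ over the block is at most the value obtained by counting outliers among the first $2^{j+1}$ observations and replacing $N$ by $2^j$. As in \eqref{mean}, this value has expectation $O(j^{-2})$.

By Markov's inequality and the Borel--Cantelli lemma, almost surely $\Psi(h,w)<c_*$ for all large $N$. Theorem \ref{oracle} then gives the stated bound. By Fubini's theorem, the conclusion holds for almost every $t$ in the cube, and countably many cubes cover $\R^\ell$.\done

\subsection{Proof of Theorem \ref{lower}}
We prove the bound separately for each of its three terms. In Steps 1--3, $w$ denotes a generic small bump width.

\medskip\noindent\emph{Step 1: manifolds whose diagrams count bumps.}
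Write $\R^\ell=\R^d\times\R^\kappa$. Call the first coordinate of $\R^\kappa$ the height, and let $e$ be its unit vector. Fix a smooth convex body in $\R^d\times[0,2]\subset\R^{d+1}$, symmetric about height $1$, whose boundary $M_0$ contains $[-5,5]^d\times\{0,2\}$. We identify the lower of these two faces with $[-5,5]^d$.

For $g:\R^d\to\R^\kappa$ supported in $[-3,3]^d$, let $M_g$ be the image of $M_0$ under the map that sends $(v,0)$ to $(v,g(v))$ on this face and fixes the other points. Let $W_1,\dots,W_n$ be i.i.d.\ uniform on $M_0$, and let $Y_i\in M_g$ be their images. If $\|g\|_{C^k}$ is below a small constant, then (A1) and the density bounds in (A2) hold. For the reach, this follows from \cite[Theorem 4.19]{F}.

Fix a smooth nonincreasing $\phi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $\Delta=aw^k$, where $a\le1/16$ is a small constant. For $\theta_z\in\{0,1\}$ indexed by $z\in3w\mathbb Z^d\cap[-1,1]^d$, put
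\[
g_\theta(v)=-\Delta\sum_z\theta_z\,\phi(|v-z|/w)\,e,\qquad|\theta|=\sum_z\theta_z .
\]
We claim that the degree-$d$ persistent Betti number of $M_{g_\theta}$ between scales $r$ and $r'$ equals $|\theta|$ whenever $1\le r\le r'<1+\Delta/2$.

Contracting the last $\kappa-1$ coordinates reduces the claim to offsets in $\R^{d+1}$. We apply Alexander duality, using \v Cech cohomology, which gives the same diagram. The required number is then the number of bounded components of the complement of the $r$-offset that meet the complement of the $r'$-offset.

Every nonempty vertical section of the body enclosed by $M_{g_\theta}$ is an interval containing height $1$. The same is true of the offsets of this body. An exterior point outside the offset can therefore escape to infinity vertically, so it lies in no bounded component.

An interior point $(v,y)$ at distance more than $r\ge1$ from $M_{g_\theta}$ lies in a vertical section of length more than $2$. Hence $|v-z|<w$ for some $z$ with $\theta_z=1$. For such $v$, the closed ball of radius $r$ about $(v,y)$ is in the interior of the body exactly when
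\[
F_r(|v-z|)<y<2-r,\qquad
F_r(s)=\max_{0\le t\le r}\Big\{\sqrt{r^2-t^2}-\Delta\,\phi\big((s+t)/w\big)\Big\}.
\]
The other bumps play no role: they only lower the face, and the maximum is attained with $s+t\le w$. The function $F_r$ is continuous and nondecreasing, so this region is connected if it is nonempty. For $t\ge w/2$ we have $\sqrt{r^2-t^2}\le r-w^2/16\le r-\Delta$, and so $F_r(0)=r-\Delta$. The region is thus nonempty for all $r<1+\Delta/2$. Different bumps give separate regions, and the claim follows.

For a diagram $D$, let $\nu(D)$ count its points with birth at most $1+\Delta/8$ and death at least $1+3\Delta/8$. By the claim, $\Dgm_d(M_{g_\theta})$ has exactly $|\theta|$ points with birth below and death above $1+\Delta/4$. All of them have birth at most $1$ and death at least $1+\Delta/2$. Consequently $\nu(D)=|\theta|$ if $D$ is at bottleneck distance less than $\Delta/8$ from this diagram. By \eqref{stab},
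\begin{equation}\label{count}
\|g-g_\theta\|_\infty\le\frac\Delta{16}\ \text{ and }\ d_B\big(D,\Dgm_d(M_g)\big)<\frac\Delta{16}
\quad\Longrightarrow\quad\nu(D)=|\theta|.
\end{equation}

\medskip\noindent\emph{Step 2: reduction to a symmetry.}
Let the $\theta_z$ be independent fair bits, independent of $W=(W_1,\dots,W_n)$. In each case below we construct a random $g$, independent of $W$ and with $\|g-g_\theta\|_\infty\le\Delta/16$, a data set $\mathcal X$, and a vector $\theta'$ such that:
\begin{itemize}
\item[(i)] given $g$, the data obey (A1)--(A4) with $M=M_g$;
\item[(ii)] $(\theta,\mathcal X)$ and $(\theta',\mathcal X)$ have the same law;
\item[(iii)] $\Pr(|\theta|\ne|\theta'|)\ge2/5$.
\end{itemize}
By (ii), the events $\nu(\widehat D)\ne|\theta|$ and $\nu(\widehat D)\ne|\theta'|$ have equal probability. By (iii), this probability is at least $1/5$. By \eqref{count} and (i), some model then gives an error of at least $\Delta/16$ with probability at least $1/5$.

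\medskip\noindent\emph{Step 3: the first two terms.}
Here $g=g_\theta$ and there are no outliers. For the term $\sigma>0$, choose $w$ with $\Delta=\sigma$, set $X_i=W_i$, and let $\theta'$ be an independent copy of $\theta$.

For the term $(\log n/n)^{k/d}$, take $w^d=c\log n/n$ and $X_i=Y_i$. There are at least $cn/\log n$ disjoint balls $B(z,w)$. For small $c$, each is free of the $W_i$ with probability at least $n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one. Obtain $\theta'$ by flipping the bit of the first empty ball, if there is one. In both cases (i)--(iii) hold.

\medskip\noindent\emph{Step 4: a hidden false sheet.}
Now let $w$ satisfy \eqref{wcond}. Put $s_0=\max\{\sigma^{1/k},c_5n^{-1/d}\}\asymp\varepsilon$, where $c_5$ is a small constant. We speak of the \emph{noisy case} if $s_0=\sigma^{1/k}$, and of the \emph{sparse case} otherwise. We may assume $w\ge s_0$, since otherwise Step 3 suffices.

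For the scales $s_j=2^js_0\le w$ and the centres $z\in(s_j/\sqrt d)\mathbb Z^d\cap[-2,2]^d$, put $\psi_{j,z}(v)=\phi(|v-z|/s_j)$. At each level $j$, the supports have bounded overlap, and at each $v\in[-1,1]^d$ some $\psi_{j,z}$ equals $1$. Let the $\xi_{j,z}$ be independent and uniform on the unit ball of $\R^\kappa$, and set
\[
g=g_\theta+b\sum_j\frac{s_j^k}{(j+1)^2}\sum_z\xi_{j,z}\,\psi_{j,z}.
\]
If $b$ is a small constant multiple of $a$, then $\|g\|_{C^k}\le Ca$ and $\|g-g_\theta\|_\infty\le\Delta/16$.

Let $V$ be uniform on $[-\frac12,\frac12]^d$, independently of everything else, and let $Q=B(V,(1+2\sqrt d)w)\subset\R^d$. This window contains the support of at least one bump of width $w$. Let $I$ be the set of indices $i$ with $W_i\in Q$. In the sparse case, enlarge $I$ by all $i$ such that $W_i$ is joined to one of these points by a sequence of sample points on the lower face, with steps of length at most $2s_0$. This enlargement is analogous to the cluster moves of \cite{SW}.

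\emph{Mark} every coefficient $\theta_z$ or $\xi_{j,z}$ whose function is supported in $Q$. In the sparse case, also mark every $\xi_{0,z}$ such that $\psi_{0,z}(W_i)\ne0$ for some $i\in I$. If $|I|>\alpha n$, or if $W_i\notin[-1,1]^d$ for some $i\in I$, \emph{abort}: make $I$ empty and remove all marks. The set $I$ and the marks depend only on $(W,V)$.

Define $g'$ and $\theta'$ by replacing the marked coefficients with independent copies. Every marked function vanishes at each $W_i$ on the lower face with $i\notin I$, so $g'(W_i)=g(W_i)$ at those points. For $i\notin I$, let $X_i=Y_i$. For each $i\in I$, create
\[
\text{the inlier }\big(W_i,\ g(W_i)+\zeta_i\big)\quad\text{and the outlier }\big(W_i,\ g'(W_i)+\zeta_i'\big).
\]
In the noisy case, the $\zeta_i,\zeta_i'$ are independent and uniform on the ball of radius $\sigma$ in $\R^\kappa$. In the sparse case they are zero. Then (A1)--(A3) hold given $g$.

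Given $(W,V)$, exchange the marked coefficients with their copies, and each $\zeta_i$ with $\zeta_i'$. This preserves the joint law, exchanges $\theta$ and $\theta'$, and leaves the unlabelled data unchanged. Hence (ii) holds.

\medskip\noindent\emph{Step 5: the intensity of the outliers.}
Condition on the coefficients of $g$ and on $W_i=v$, a point of the lower face. Let $t$ be the distance from $v$ to $\R^d\setminus Q$. We bound the probability that $i\in I$ before the abort rule is applied. For the case where no abort occurs, we also bound the density of the last $\kappa$ coordinates of the $i$-th outlier, given $(W,V)$.

Suppose first that $t\ge2s_0$, and let $j$ be the largest level with $2s_j\le t$. A given value of $j$ has probability at most $Cw^{d-1}s_j$ over the choice of $V$. A level-$j$ function that equals $1$ at $v$ is supported in $Q$, so its coefficient is resampled. The density is therefore at most $C(j+1)^{2\kappa}s_j^{-k\kappa}$.

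Suppose next that $i\in I$ and $t<2s_0$. The probability that $v\in Q$ and $t<2s_0$ is at most $Cw^{d-1}s_0$. If $v\notin Q$, we are in the sparse case. Then, for some $m\ge1$, a sequence of $m$ distinct further sample points starts from $v$ with steps at most $2s_0$, and the distance from $v$ to $Q$ lies in $(0,2ms_0]$. The first event depends only on $W$ and has probability at most $(Cns_0^d)^m\le2^{-m}$, for small $c_5$. The second depends only on $V$ and has probability at most $Cm^dw^{d-1}s_0$. Summing over $m$ gives
\[
\Pr(i\in I,\ t<2s_0)\le Cw^{d-1}s_0 .
\]
Here the density is at most $Cs_0^{-k\kappa}$. This is due to $\zeta_i'$ in the noisy case, and to a resampled level-$0$ coefficient in the sparse case.

The density of $W_i$ is bounded and $k\kappa\ge2$. Given $g$, the intensity of the outliers therefore has a Lebesgue density at most
\[
Cnw^{d-1}\sum_j(j+1)^{2\kappa}s_j^{1-k\kappa}\le Cnw^{d-1}s_0^{1-k\kappa}\le Ln,
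\]
where the last step is \eqref{wcond}. This proves (A4), and hence (i).

The same probability bounds give $\mathbb E|I|\le Cnw^d\le\alpha n/10$ before the abort rule, so $|I|>\alpha n$ has probability at most $1/10$. Since $w$ is small, $Q\subset[-\frac34,\frac34]^d$. A point indexed by $I$ can therefore lie outside $[-1,1]^d$ only in the sparse case, and only through a sequence of at least $1/(8s_0)$ steps. This has probability at most $n2^{-1/(8s_0)}\le1/10$ for large $n$.

With probability at least $4/5$ there is thus no abort. In that case at least one bit of $\theta$ is resampled, so $|\theta|$ and $|\theta'|$ have different parities with conditional probability $1/2$. This proves (iii), and Step 2 completes the proof.\done

\end{document}
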